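\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{lmodern}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Span}{span}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1} }

\begin{document}

\title{Canonical forms from super-linearizations\\ that need not be balanced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas showed that a polynomial control system with a balanced super-linearization and one visible observable has a triangular canonical form in suitable linear coordinates. We remove the balance assumption. More generally, a polynomial system whose nonlinear part has a Jacobian of rank at most one is super-linearizable if and only if it has this form. A smooth super-linearizable system with one visible observable has the form if and only if its drift has constant divergence, which is automatic when the drift is entire. For any number of polynomial visible observables we obtain a cascade form, provided the drift stays super-linearizable when any set of them is switched off. Some such proviso is needed already for two visible observables.
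\end{abstract}

\section{Introduction}

Since the work of Koopman~\cite{koopman} and Carleman~\cite{carleman}, it has been understood that a nonlinear differential equation becomes linear once enough functions of the state are carried along with the state itself. Usually infinitely many are required. When finitely many suffice, the system is called \emph{super-linearizable} and the added functions are its \emph{observables}. Linear design methods then apply without approximation, and one would like to know what such systems look like.

We study this question for
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,
\end{equation}
where $f$ and $g$ are smooth and $u$ may have any number of entries. For instance,
\begin{equation}\label{eq:ex}
\dot x_1=x_2+x_3^3,\qquad \dot x_2=x_3^2+u,\qquad \dot x_3=-x_3
\end{equation}
becomes linear when we adjoin $p_1=x_3^2$ and $p_2=x_3^3$, because $\dot p_1=-2p_1$ and $\dot p_2=-3p_2$. Both observables occur in~\eqref{eq:ex}, and are therefore called \emph{visible}. Observables that serve only to close the linear system are called \emph{hidden}~\cite{visible}. The construction works here because the nonlinear terms depend only on $x_3$, which evolves linearly and is influenced neither by these terms nor by the control.

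Belabbas~\cite{balanced} proved that this structure is forced, up to a linear change of variables, for a single-input polynomial system with $f(0)=0$ that has a \emph{balanced} super-linearization with one visible observable. Balanced means that the degrees of the hidden observables are bounded by the degree of the visible one. The proof compares homogeneous terms and uses this bound at each step of its induction. It leaves open whether hidden observables of higher degree can linearize other systems with one visible observable.

The later necessary conditions known to us for one visible observable also restrict the hidden ones. Ko and Belabbas~\cite{ko} treat monomial observables. Yin and Chen~\cite{yin} describe the systems with one polynomial observable in total, under a diagonalizability assumption. In the other direction, Belabbas and Chen~\cite{wdg} showed that the canonical form is sufficient for super-linearizability of a polynomial vector field. They also gave a more general sufficient condition in terms of a weighted graph, and left its converse for future work. The constraints imposed by the control were determined by Shang, Haseli, Cort\'es and Zheng~\cite{shang} in discrete time, and studied by Heeg and Worthmann~\cite{heeg} in continuous time. These constraints leave an autonomous subsystem that may be nonlinear, and that subsystem is where the difficulty of our problem lies.

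In this paper we make no assumption on the hidden observables. We prove that the canonical form of~\cite{balanced} holds for every super-linearizable polynomial system with one visible observable, and also with any number of visible observables if, as in~\eqref{eq:ex}, the nonlinear terms are all polynomials in one scalar polynomial (Theorem~\ref{th:poly}). For one visible observable we then determine exactly which smooth super-linearizable systems have the form (Theorem~\ref{th:smooth}). Finally, we characterize the polynomial systems that have an iterated version of the form (Theorem~\ref{th:several}), and prove a converse to the theorem of Belabbas and Chen (Theorem~\ref{th:wdg}). Both characterizations require super-linearizability to persist when parts of the vector field are switched off.

Instead of comparing degrees in $x$, we study the variational equation along a trajectory in complex time. Its solutions are exponential polynomials. We show that this forces the gain around an isolated feedback loop to be constant, so that the loop cannot be nonlinear. The growth argument behind this step goes back to the work of Frei and Wittich on scalar linear equations with entire coefficients~\cite{frei,wittich}.

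\section{Preliminaries}

We write $(f,g)$ for the system~\eqref{eq:sys} and $\phi_t$ for the flow of its drift $f$. The Jacobian of a map $h$ at $x$ is $dh(x)$, a row vector when $h$ is scalar, and $\cL_fh=dh\,f$. Primes denote derivatives of functions of one variable, and $e_j$ is the $j$th standard basis vector. We split the drift as
\begin{equation}\label{eq:split}
f(x)=f(0)+Ax+N(x),\qquad A:=df(0),
\end{equation}
and call $N$ its \emph{nonlinear part}. We do not assume that $f$ has an equilibrium.

Given $p:\R^n\to\R^m$, we set $\iota(x)=(x,p(x))$, and $\Pi:\R^{n+m}\to\R^n$ keeps the first $n$ entries. A map on $\R^n$ is \emph{entire} if it extends holomorphically to $\C^n$. A \emph{cycle} in a directed graph is a closed directed path with no repeated node; a loop counts as a cycle.

We will use several times that a continuous real function on $\R^n$ which takes only countably many values is constant.

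\section{Statement of the main results}

The following definitions are taken from~\cite{visible,balanced}.

\begin{definition}[Super-linearization]\label{def:sl}
A super-linearization of $(f,g)$ consists of a smooth map $p:\R^n\to\R^m$ and an affine system $\dot z=A_\ell z+B_\ell u+D_\ell$ on $\R^{n+m}$ with the following property. For every $x_0$ and every control, if $z(0)=\iota(x_0)$, then $\Pi z(t)$, $t\in\R$, solves~\eqref{eq:sys}.

Let $G$ be the upper right $n\times m$ block of $A_\ell$. The observable $p_j$ is \emph{visible} if the $j$th column of $G$ is nonzero, and \emph{hidden} otherwise. A super-linearization with polynomial observables is \emph{balanced} if no hidden observable has degree above the largest degree of a visible one.
\end{definition}

A vector field $f$ is super-linearizable if $(f,0)$ is. Our proofs of necessity use constant controls only, and for these it would be enough to impose the property for small $t\ge0$. Indeed, all trajectories then satisfy one linear differential equation with constant coefficients, so they exist and agree with $\Pi z(t)$ for all $t\in\R$.

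We measure the nonlinearity of a system by the number of scalar functions through which it passes.

\begin{definition}[Channel]
A \emph{channel} is a map $\gamma\circ q$ that vanishes at the origin together with its Jacobian, where $q:\R^n\to\R$ is smooth and $\gamma:\R\to\R^n$ is real analytic. It is \emph{polynomial}, or \emph{entire}, if both $q$ and $\gamma$ are.
\end{definition}

Differentiating $\Pi z(t)$ at $t=0$ shows that $f-Gp$ is affine. Hence $N=\sum_j G_jq_j$, where $G_j$ is the $j$th column of $G$ and $q_j$ is $p_j$ without its constant and linear terms. So each visible observable gives one channel, with $\gamma$ linear.

A single channel can also carry many visible observables. In fact, \emph{a polynomial $N$ whose Jacobian has rank at most one everywhere is a single polynomial channel}. If $N\ne0$, its entries generate a subfield of $\R(x_1,\dots,x_n)$ of transcendence degree one. By a classical extension of L\"uroth's theorem~\cite[\S1.2]{schinzel}, any such subfield that contains a nonconstant polynomial equals $\R(q)$ for some polynomial $q$. A polynomial lying in $\R(q)$ lies in $\R[q]$, by B\'ezout's identity.

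The canonical form of~\cite{balanced} is
\begin{equation}\label{eq:canon}
\frac{d}{dt}\begin{bmatrix}y_1\\ y_2\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix}\begin{bmatrix}y_1\\ y_2\end{bmatrix}
+\begin{bmatrix}P_1(y_2)\\0\end{bmatrix}
+\begin{bmatrix}B_1\\0\end{bmatrix}u
+\begin{bmatrix}D_1\\D_2\end{bmatrix}.
\end{equation}
It is the case $r=1$ of a \emph{cascade of depth $r$}, by which we mean a system
\begin{equation}\label{eq:cascade}
\dot y_i=\sum_{j\ge i}A_{ij}y_j+P_i(y_{i+1},\dots,y_{r+1})+B_iu+D_i,\qquad 1\le i\le r+1,
\end{equation}
with $P_{r+1}=0$ and $B_i=0$ for $i\ge2$. The $y_i$ are blocks of variables, possibly empty. The $A_{ij},B_i,D_i$ are constant, and the $P_i$ have no constant or linear terms.

\begin{theorem}\label{th:poly}
Let $(f,g)$ be a polynomial system whose nonlinear part $N$ is a single channel. The following are equivalent.
\begin{enumerate}
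\item[(a)] $(f,g)$ is super-linearizable.
\item[(b)] The characteristic polynomial of $df(x)$ does not depend on $x$, the matrix $g=B$ is constant, and $dN(x)A^kB=0$ for all $x$ and $0\le k<n$.
\item[(c)] A linear change of variables puts $(f,g)$ in the form~\eqref{eq:canon}.
\item[(d)] $(f,g)$ has a balanced super-linearization whose observables have degree at most $\deg f$.
\end{enumerate}
In particular, every polynomial system that has a super-linearization with one visible observable satisfies (c) and (d).
\end{theorem}

The main theorem of~\cite{balanced} derives (c) from the existence of a balanced super-linearization with one visible observable. In (a), by contrast, the hidden observables may be arbitrary smooth functions. Condition (b) is a finite list of polynomial identities.

Polynomiality can be replaced by a condition that is both necessary and sufficient.

\begin{theorem}\label{th:smooth}
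Let $(f,g)$ be a smooth super-linearizable system whose nonlinear part is a single channel, as is the case if there is one visible observable. A linear change of variables puts $(f,g)$ in the form~\eqref{eq:canon} if and only if $\dv f$ is constant. This always holds when $f$ is entire.
\end{theorem}

For example, consider a scalar equation $w^{(n)}=F(w,\dots,w^{(n-1)})$ with $F$ entire, written as a first-order system. It is super-linearizable only if $F$ is affine. Otherwise the $y_1$-subspace in~\eqref{eq:canon} would be a proper $A$-invariant subspace containing $e_n$, which a companion matrix does not have.

We turn to several channels. Suppose that $N=N_1+\dots+N_r$ with $N_i=\gamma_i\circ q_i$. For $S\subseteq\{1,\dots,r\}$, let
\[
f_S(x):=f(0)+Ax+\sum_{i\in S}N_i(x)
\]
be the drift with the other channels \emph{switched off}.

\begin{definition}[Interaction graph]
Let $V_j:=\Span\{A^k\gamma_j'(\sigma):k\ge0,\ \sigma\in\R\}$. The \emph{interaction graph} has nodes $1,\dots,r$. It has an edge $j\to i$ if $dq_i(x)v\ne0$ for some $x\in\R^n$ and $v\in V_j$.
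\end{definition}

Thus $j\to i$ means that channel $j$ influences channel $i$ through the linear dynamics.

\begin{theorem}\label{th:several}
Let $(f,g)$ be super-linearizable, and let its nonlinear part be a sum of $r\geq 1$ entire channels. Consider the following conditions.
\begin{enumerate}
\item[(i)] $f_S$ is super-linearizable for every $S\subseteq\{1,\dots,r\}$.
\item[(ii)] No node of the interaction graph lies on two different cycles.
\item[(iii)] The interaction graph has no cycle.
\end{enumerate}
Each of (i) and (ii) implies (iii), and (iii) implies that a linear change of variables turns $(f,g)$ into a cascade of depth $r$. For polynomial channels the three conditions are equivalent.

Conversely, a polynomial system that is a cascade in some linear coordinates is super-linearizable, and its nonlinear part is a sum of polynomial channels satisfying (i)--(iii).
\end{theorem}

The same method applies to the \emph{weighted dependency graph} of a polynomial vector field~\cite{wdg}. This graph has nodes $1,\dots,n$, and an edge $i\to j$ of weight $\partial f_j/\partial x_i$ whenever that polynomial is nonzero. Belabbas and Chen~\cite[Theorem~1]{wdg} proved that $f$ is super-linearizable if the product of the weights along each cycle is constant. For $S\subseteq\{1,\dots,n\}$, let $f^S:=\sum_{j\in S}f_je_j$ be the vector field in which the coordinates outside $S$ are frozen.

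\begin{theorem}\label{th:wdg}
Let $f$ be a polynomial vector field. The product of the weights along each cycle of its weighted dependency graph is constant if and only if $f^S$ is super-linearizable for every $S\subseteq\{1,\dots,n\}$.
\end{theorem}

Two examples show that the hypotheses of Theorems~\ref{th:poly}--\ref{th:several} cannot simply be dropped.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $\Delta=x_1x_4-x_2x_3$. The vector field $f=(x_3\Delta,\,x_4\Delta,\,0,\,0)$ has a balanced super-linearization with two visible observables. No smooth change of variables near the origin turns it into a cascade of any depth.
\item The real analytic vector field $f=\big(x_1x_2^2/(1+x_2^2),\ x_2/2\big)$ has a super-linearization with one observable in total. No linear change of variables puts it in the form~\eqref{eq:canon}.
\end{enumerate}
\end{proposition}

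The first vector field is not new. It is of the type used by Bass~\cite{bass} and Popov~\cite{popov} to exhibit algebraic flows that cannot be triangularized. It shows that rank one cannot be replaced by rank two in our results. It also shows that the extension to several visible observables mentioned without proof in~\cite{balanced} needs a hypothesis other than balance.

\section{Proof of the main results}

The main step towards Theorems~\ref{th:poly}--\ref{th:several} is the following proposition.

\begin{proposition}\label{prop:main}
Let $f$ be a super-linearizable vector field with constant divergence, whose nonlinear part is a sum of channels $\gamma_i\circ q_i$, $1\le i\le r$. If $r\ge2$, assume that the $q_i$ are real analytic. Then every cycle of the interaction graph shares a node with another cycle.
\end{proposition}

Its proof takes five lemmas. Let $\Lambda$ be a countable subfield of $\C$. Let $\cE$ be the ring of finite sums
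\[
h(t)=\sum_{\lambda\in\Lambda}a_\lambda(t)e^{\lambda t},\qquad a_\lambda\in\C[t].
\]
This representation is unique, and the $\lambda$ with $a_\lambda\ne0$ are the \emph{exponents} of $h$. The ring $\cE$ consists of entire functions and is closed under differentiation and integration. Let $\cK$ be its field of fractions, a field of meromorphic functions.

The first lemma links $\cE$ to super-linearization. For polynomial flows, constancy of the divergence is classical; see~\cite{bassmeisters}.

\begin{lemma}\label{lem:var}
Let $f$ be super-linearizable, and let $\Lambda$ contain the eigenvalues of $A_\ell$. Let $x\in\R^n$.
\begin{enumerate}
\item All solutions of $\dot\xi=df(\phi_t(x))\xi$ have entries in $\cE$.
\item If $f$ is entire, then $\dv f$ is constant.
\item If $\dv f$ is constant, then $t\mapsto df(\phi_t(x))$ has entries in $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi_t(x)=\Pi\big(e^{tA_\ell}\iota(x)+\int_0^te^{\tau A_\ell}D_\ell\,d\tau\big)$. So the fundamental matrix $\Phi(t)=d\phi_t(x)=\Pi e^{tA_\ell}d\iota(x)$ has entries in $\cE$, which proves item~1. Its determinant $\delta\in\cE$ satisfies
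\begin{equation}\label{eq:liouville}
\delta'(t)=(\dv f)(\phi_t(x))\,\delta(t),\qquad \delta(0)=1 .
\end{equation}

If $f$ is entire, then~\eqref{eq:liouville} is a linear equation on $\C$ with an entire coefficient, so $\delta$ has no complex zero. Since $\delta$ is of exponential type, Hadamard's factorization theorem gives $\delta=e^{\lambda t}$, and $\lambda\in\Lambda$ because $\delta\in\cE$. Hence $\dv f(x)=\delta'(0)\in\Lambda$. This holds for every $x$ and $\Lambda$ is countable, which proves item~2.

If $\dv f$ is a constant $\lambda$, then $\delta=e^{\lambda t}$ and again $\lambda\in\Lambda$. So $\delta$ is invertible in $\cE$, and $df(\phi_t(x))=\Phi'\Phi^{-1}$ has entries in $\cE$.
\end{proof}

The next two lemmas adapt the argument of Frei and Wittich. Let $\cO\subset\cK$ be the smallest subring that contains $h^{(j)}/h$ for all nonzero $h\in\cE$ and all $j\ge0$. It is closed under differentiation, because
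\[
\big(h^{(j)}/h\big)'=h^{(j+1)}/h-(h^{(j)}/h)(h'/h).
\]
It contains $\psi'/\psi$ for every nonzero $\psi\in\cK$, since $\psi$ is a quotient of elements of $\cE$.

\begin{lemma}\label{lem:growth}
Every function in $\cO\cap\cE$ is a constant belonging to $\Lambda$.
\end{lemma}

\begin{proof}
Let $h\in\cE$ be nonzero. For all but finitely many $\omega$ on the unit circle, the numbers $\operatorname{Re}(\lambda\omega)$ are distinct as $\lambda$ runs over the exponents of $h$. Fix such an $\omega$, and let $\lambda$ give the largest one. As $t\to\infty$ along the ray $\R_{>0}\,\omega$,
\[
h(t)\sim a_\lambda(t)e^{\lambda t}\qquad\text{and}\qquad h^{(j)}(t)/h(t)\to\lambda^j .
\]
Hence every element of $\cO$ has a limit in $\Lambda$ along all but finitely many rays.

If $h$ has an exponent $\lambda_0\ne0$, then $|h|\to\infty$ along all but finitely many of the rays with $\operatorname{Re}(\lambda_0\omega)>0$. If $h$ is a nonconstant polynomial, then $|h|\to\infty$ along every ray. So an element of $\cO\cap\cE$ is constant, and it equals its limit, which is in $\Lambda$.
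\end{proof}

\begin{lemma}\label{lem:relation}
Let $J\in\cK^{n\times n}$, and suppose that $\Phi'=J\Phi$ for some invertible $\Phi\in\cK^{n\times n}$. Put $\nabla\xi=\xi'-J\xi$. Let $b\in\cK^n$ be nonzero, and let
\[
\nabla^kb+\alpha_{k-1}\nabla^{k-1}b+\dots+\alpha_0b=0,\qquad\alpha_j\in\cK,
\]
be the relation of this form with least $k$. Then every $\alpha_j$ lies in $\cO$.
\end{lemma}

\begin{proof}
Write $\partial=d/dt$ and $b=\Phi h$ with $h\in\cK^n$. Then $\nabla^jb=\Phi h^{(j)}$. So $Q=\partial^k+\sum_{j<k}\alpha_j\partial^j$ is the unique monic operator over $\cK$ of least order that annihilates all entries of $h$.

Let $h_1,\dots,h_\kappa$ be a basis of the $\C$-span of these entries. Recall that a monic operator of order $i$ annihilates at most $i$ linearly independent meromorphic functions. In particular $k\ge\kappa$. Define $Q_0=1$ and
\[
\psi_i=Q_{i-1}h_i,\qquad Q_i=(\partial-\psi_i'/\psi_i)\,Q_{i-1},\qquad 1\le i\le\kappa .
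\]
By induction, $Q_{i-1}$ is monic of order $i-1$ and annihilates $h_1,\dots,h_{i-1}$. Hence $\psi_i\ne0$, and $Q_i$ annihilates $h_1,\dots,h_i$. It follows that $Q=Q_\kappa$. Its coefficients lie in $\cO$, because this ring is closed under differentiation and contains each $\psi_i'/\psi_i$.
\end{proof}

We now apply these facts to a linear system with $s$ time-varying gains of rank one arranged in a loop.

\begin{lemma}\label{lem:loop}
Let $M$ be a constant square matrix with eigenvalues in $\Lambda$. Let $R_1,\dots,R_s$, indexed modulo $s\geq 1$, be matrices of the same size with entries in $\cE$ and rank at most one for all real $t$. Suppose that there are integers $k_1,\dots,k_s\ge0$ such that, for all real $t,\tau$,
\begin{equation}\label{eq:loop}
R_i(t)M^jR_l(\tau)=0\qquad\text{unless } i\equiv l+1 \!\!\pmod s\ \text{ and }\ j\ge k_l .
\end{equation}
If all solutions of $\dot\xi=(M+R_1+\dots+R_s)\xi$ have entries in $\cE$, then
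\[
\mu:=\tr\big(M^{k_s}R_s\cdots M^{k_1}R_1\big)
\]
is a constant belonging to $\Lambda$.
\end{lemma}

\begin{proof}
We may assume $\mu\ne0$. Write $R_1=bc$, where $b$ is a nonzero column of $R_1$ and $c$ is a row vector over $\cK$. We compare the open loop and the closed loop,
\[
J_0=M+R_2+\dots+R_s,\qquad J_1=J_0+bc,
\]
and put $\nabla_i\xi=\xi'-J_i\xi$ for $i=0,1$.

\step{Step 1: Lemma~\ref{lem:relation} applies to $J_0$ and $J_1$.}
For $J_1$ this is the hypothesis. For $J_0$, define $\Psi_0(t)=e^{tM}$ and
\[
\Psi_{j+1}(t)=\int_0^te^{(t-\tau)M}\,(R_2+\dots+R_s)(\tau)\,\Psi_j(\tau)\,d\tau .
\]
These matrices have entries in $\cE$. Each term of $\Psi_s$ is an iterated integral of a product of $s$ factors $R_i$ with $i\ne1$, separated by exponentials of $M$. By~\eqref{eq:loop}, such a product vanishes unless its $s$ indices are consecutive modulo $s$, and then one of them would be $1$. So $\Psi_s=0$. Therefore $\Psi=\Psi_0+\dots+\Psi_s$ satisfies $\Psi'=J_0\Psi$ and $\Psi(0)=I$.

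\step{Step 2: the open loop.}
Set $\rho=\sum_{l=1}^s(k_l+1)$ and $\xi_j=\nabla_0^jb$. We claim that
\begin{equation}\label{eq:markov}
c\,\xi_j=0\quad\text{for }0\le j\le\rho-2,\qquad c\,\xi_{\rho-1}=(-1)^{\rho-1}\mu .
\end{equation}
For $1\le l\le s$, let $w_l=\sum_{i=1}^{l-1}(k_i+1)$, and let $U_l$ be the complex vector space spanned by the columns of all the $R_l(\tau)$, $\tau\in\R$. For an integer $\nu$, let $F_\nu$ be the $\cK$-span of the spaces $M^jU_l$ with $j\ge 0$ and $w_l+j\le\nu$. Then $F_{-1}=0$ and $b\in F_0$. These spaces have three properties.
\begin{itemize}
\item $F_\nu$ is closed under differentiation, since it is spanned by constant vectors.
\item $J_0F_\nu\subseteq F_{\nu+1}$. This is clear for the summand $M$. For $2\le i\le s$, the matrix $R_i$ maps into $F_{w_i}$. It annihilates $M^jU_l$ unless $l=i-1$ and $j\ge k_l$, and in that case $w_i\le w_l+j+1$.
\item $cF_{\rho-2}=0$. Indeed, $R_1$ annihilates $M^jU_l$ unless $l=s$ and $j\ge k_s$, and in that case $w_l+j\ge\rho-1$.
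\end{itemize}
The first two give, by induction, $\xi_j\in F_j$ and $\xi_j-(-J_0)^jb\in F_{j-1}$. The third then gives $c\,\xi_j=0$ for $j\le\rho-2$, and $c\,\xi_{\rho-1}=(-1)^{\rho-1}cJ_0^{\rho-1}b$.

Expand $J_0^{\rho-1}$ as a sum of words $\Omega$ of length $\rho-1$ in $M,R_2,\dots,R_s$. Since $R_1\Omega R_1=(c\,\Omega b)R_1$, condition~\eqref{eq:loop} shows that $c\,\Omega b=0$ unless
\[
\Omega=M^{j_s}R_sM^{j_{s-1}}\cdots R_2M^{j_1}\qquad\text{with all } j_l\ge k_l .
\]
The length of the word forces $j_l=k_l$ for all $l$. For this one word, $c\,\Omega b=\tr(\Omega R_1)=\mu$. This proves~\eqref{eq:markov}.

\step{Step 3: closing the loop.}
Let $E_j$ be the $\cK$-span of $\xi_0,\dots,\xi_j$, with $E_{-1}=0$. Let $k$ be least such that $\xi_k\in E_{k-1}$. Then $\xi_0,\dots,\xi_{k-1}$ is a basis of $E_{k-1}$, and this space contains every $\xi_j$. Since $\mu\ne0$, it follows from~\eqref{eq:markov} that $k\ge\rho$.

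Put $\eta_j=\nabla_1^jb$ and $\tilde\mu=(-1)^\rho\mu$. For $h\in\cK$ we have
\[
\nabla_1(h\xi_j)=h\xi_{j+1}+h'\xi_j-h\,(c\,\xi_j)\,\xi_0 .
\]
With~\eqref{eq:markov}, this gives $\eta_j=\xi_j$ for $j<\rho$ and $\eta_\rho=\xi_\rho+\tilde\mu\xi_0$. By induction it then gives
\begin{equation}\label{eq:eta}
\eta_j-\xi_j-\tilde\mu\,\xi_{j-\rho}\in E_{j-\rho-1}\qquad\text{for } j\ge\rho .
\end{equation}
In particular $\eta_0,\dots,\eta_j$ also span $E_j$. So the shortest relations for $\nabla_0$ and $\nabla_1$ both have order $k$:
\[
\xi_k+\sum_{j<k}\alpha_j\xi_j=0,\qquad \eta_k+\sum_{j<k}\beta_j\eta_j=0 .
\]
By Step~1, all $\alpha_j$ and $\beta_j$ lie in $\cO$. Subtracting the two relations and using~\eqref{eq:eta}, we find
\[
\tilde\mu\,\xi_{k-\rho}+\sum_{j<k}(\beta_j-\alpha_j)\xi_j\in E_{k-\rho-1}.
\]
The coefficient of $\xi_{k-\rho}$ must vanish, so $\tilde\mu=\alpha_{k-\rho}-\beta_{k-\rho}\in\cO$. Since also $\mu\in\cE$, Lemma~\ref{lem:growth} completes the proof.
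\end{proof}

The last of the five lemmas deals with nonlinear curves $\gamma$. It is the familiar argument by crossing of characteristics for equations of Burgers type.

\begin{lemma}\label{lem:straight}
Let $q:\R^n\to\R$ be smooth and $\beta:\R\to\R^n$ real analytic. If $dq(x)\beta(q(x))=0$ for all $x$, then $dq(x)\beta(\sigma)=0$ for all $x$ and $\sigma$.
\end{lemma}

\begin{proof}
The function $q$ is a first integral of the vector field $\beta\circ q$. This field is therefore constant along its own trajectories. It is thus complete, with flow $x\mapsto x+t\beta(q(x))$. The Jacobian determinant of the flow is $1+t\,dq(x)\beta'(q(x))$, and it cannot vanish for any real $t$. Hence $dq(x)\beta'(q(x))=0$ for all $x$, that is, $\beta'$ satisfies the same hypothesis as $\beta$. Repeating the argument, we see that the analytic function $\sigma\mapsto dq(x)\beta(\sigma)$ vanishes to infinite order at $\sigma=q(x)$.
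\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Each $V_j$ is invariant under $A$. The matrix $dN_i(x)=\gamma_i'(q_i(x))\,dq_i(x)$ maps into $V_i$, and it annihilates $V_j$ unless $j\to i$.

Suppose that some cycle meets no other cycle. Number the channels so that it is $1\to2\to\dots\to s\to1$, and read these indices modulo $s$. Let $Z$ be the set of nodes off the cycle that can be reached from it. There is no further edge between nodes of the cycle, and no edge from $Z$ to the cycle, since either would create a second cycle meeting the first.

For $1\le l\le s$, let $k_l$ be the least integer $k\ge0$ such that $dq_{l+1}(x)A^k\gamma_l'(\sigma)\ne0$ for some $x$ and $\sigma$. Define
\[
T(x)=A^{k_s}dN_s(x)\cdots A^{k_1}dN_1(x),
\]
so that
\begin{equation}\label{eq:gain}
\tr T(x)=\prod_{l=1}^s dq_{l+1}(x)A^{k_l}\gamma_l'(q_l(x)).
\end{equation}
We show that this function vanishes identically, and then that it cannot.

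\step{The function~\eqref{eq:gain} vanishes.}
Let $W_0=\sum_{j\in Z}V_j$ and $W=W_0+V_1+\dots+V_s$. Both spaces are invariant under $A$ and under every $dN_i(x)$. If $i>s$, then $dN_i(x)$ induces zero on $W/W_0$: it maps into $W_0$ when $i\in Z$, and it annihilates $W$ otherwise.

Let $\Lambda$ be the field generated by the eigenvalues of $A$ and $A_\ell$, and fix $x\in\R^n$. Let $M$ and $R_l(t)$, $1\le l\le s$, be the maps induced on $W/W_0$ by $A$ and $dN_l(\phi_t(x))$. We check the hypotheses of Lemma~\ref{lem:loop}.

The $R_l(t)$ have rank at most one. Condition~\eqref{eq:loop} follows from the absence of further edges and the choice of the $k_l$. The solutions of $\dot\xi=(M+\sum_lR_l)\xi$ are the projections of the solutions of the variational equation that lie in $W$, so they have entries in $\cE$ by Lemma~\ref{lem:var}.

It remains to see that each $R_l$ has entries in $\cE$. Let $v\in V_j$ with $1\le j\le s$. If $l\not\equiv j+1$, then $R_l(t)$ annihilates the class of $v$. If $l\equiv j+1$, it sends this class to the class of $(df(\phi_t(x))-A)v$, whose entries are in $\cE$ by Lemma~\ref{lem:var}. The classes of such vectors $v$ span $W/W_0$, so the claim follows.

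The matrix $T(x)$ maps into $W$ and annihilates $W_0$. Its trace is therefore the trace of the map it induces on $W/W_0$. By Lemma~\ref{lem:loop} at $t=0$, we get $\tr T(x)\in\Lambda$. Since $\Lambda$ is countable and does not depend on $x$, the function $\tr T$ is constant. It is zero because $dN_1(0)=0$.

\step{The function~\eqref{eq:gain} cannot vanish.}
If $s=1$, Lemma~\ref{lem:straight} with $\beta=A^{k_1}\gamma_1'$ contradicts the choice of $k_1$.

If $s\ge2$, the factors in~\eqref{eq:gain} are real analytic, so one of them, say the $l$th, vanishes identically. Since $l-1\to l$ is an edge, there is $v\in V_{l-1}$ such that $dq_l(x)v\ne0$ on a dense set of points $x$. Since $l-1\to l+1$ is not an edge, $q_{l+1}$ and $dq_{l+1}$ are invariant under translation along $v$. Evaluating the $l$th factor at $x+\tau v$ thus gives
\[
dq_{l+1}(x)A^{k_l}\gamma_l'\big(q_l(x+\tau v)\big)=0\qquad\text{for all }\tau\in\R .
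\]
For $x$ in the dense set, the values $q_l(x+\tau v)$ cover an open interval. As $\gamma_l$ is analytic, $dq_{l+1}(x)A^{k_l}\gamma_l'(\sigma)=0$ for all $\sigma$. By continuity this holds for all $x$, contradicting the choice of $k_l$.
\end{proof}

Three short lemmas lead from the proposition to the theorems. The first handles the control. It is known in substance, see~\cite{balanced,shang,heeg}, and we prove it in the form we need.

\begin{lemma}\label{lem:control}
If $(f,g)$ is super-linearizable, then
\begin{equation}\label{eq:control}
g=B\ \text{ is constant, and }\ dN(x)A^kB=0\ \text{ for all $x$ and all $k\ge0$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma(t)=\Pi\int_0^te^{\tau A_\ell}B_\ell\,d\tau$. For a constant control $u$, the solution of~\eqref{eq:sys} starting at $x_0$ is $\phi_t(x_0)+\Gamma(t)u$. Its derivative at $t=0$ shows that $g(x_0)=\Pi B_\ell=:B$. Since $\phi_t$ is onto, its derivative at time $t$ shows that
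\[
f(x)+\Gamma'(t)u=f(x+\Gamma(t)u)+Bu\qquad\text{for all }x,t,u .
\]
Differentiating in $u$ at $u=0$ gives $df(x)\Gamma(t)=\Gamma'(t)-B$. For $x=0$ this reads $\Gamma'=A\Gamma+B$, so $\Gamma(t)=\int_0^te^{\tau A}B\,d\tau$. Subtracting the case $x=0$ gives $dN(x)\Gamma(t)=0$, and it remains to expand in powers of $t$.
\end{proof}

\begin{lemma}\label{lem:flag}
Suppose that $N$ is a sum of $r\ge1$ channels whose interaction graph has no cycle, and that~\eqref{eq:control} holds. Then a linear change of variables turns $(f,g)$ into a cascade of depth $r$.
\end{lemma}

\begin{proof}
Number the channels so that $j\to i$ implies $i<j$. Let $V_0$ be the span of the columns of all the $A^kB$. Set $W_0=0$, $W_{r+1}=\R^n$, and $W_i=V_0+V_1+\dots+V_i$ for $1\le i\le r$. The matrix $dN(x)$ annihilates $V_0$, maps $V_j$ into $V_1+\dots+V_{j-1}$ for $j\ge1$, and maps $\R^n$ into $W_r$. Hence
\[
AW_i\subseteq W_i,\qquad dN(x)W_i\subseteq W_{i-1},\qquad 1\le i\le r+1 .
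\]
In a basis adapted to this flag, $A$ is block upper triangular and $dN(x)$ is strictly block upper triangular. Moreover $N(0)=0$, and the columns of $B$ lie in $W_1$. This is the form~\eqref{eq:cascade}.
\end{proof}

In the absence of a control, the first assertion of the next lemma is due to Belabbas and Chen~\cite{wdg}.

\begin{lemma}\label{lem:suff}
A polynomial cascade is super-linearizable. In depth one, it has a balanced super-linearization whose observables have degree at most $\deg f$.
\end{lemma}

\begin{proof}
If $f$ is affine, no observable is needed. Otherwise let $d=\deg f$, and give the entries of $y_i$ the weight $d^{\,r+1-i}$. By~\eqref{eq:cascade}, $\cL_f$ does not increase weighted degrees. Let $\cP$ be spanned by the entries of $y_1$ and by the monomials in $y_2,\dots,y_{r+1}$ of weighted degree at most $d^{\,r}$. This space is finite-dimensional, contains $1$ and all coordinates, and satisfies $\cL_f\cP\subseteq\cP$. Also $dh\,g$ is constant for every $h\in\cP$.

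Let the entries of $p$ be a basis of the elements of $\cP$ without constant or linear terms. Along any trajectory, $\iota(y(t))$ then obeys one fixed affine control system, which is a super-linearization.

For $r=1$, all observables have degree at most $d$. Choose them so as to extend a basis of the span of the entries of $P_1$. The members of that basis are the visible observables, and one of them has degree $d$.
\end{proof}

We can now prove the results of Section~3. Linear changes of variables preserve super-linearizability, balance, degrees, the divergence, channels and the interaction graph, and we use this without further comment.

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
The drift in~\eqref{eq:canon} has divergence $\tr A_{11}+\tr A_{22}$. Conversely, let $\dv f$ be constant. The interaction graph has one node, so it has at most one cycle. By Proposition~\ref{prop:main} it has none. Lemmas~\ref{lem:control} and~\ref{lem:flag} now give~\eqref{eq:canon}. The last assertion is item~2 of Lemma~\ref{lem:var}.
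\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Theorem~\ref{th:smooth} gives (a)$\Rightarrow$(c), Lemma~\ref{lem:suff} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is trivial.

In~\eqref{eq:canon}, the Jacobian of the drift is block triangular with constant diagonal blocks. The columns of $A^kB$ lie in the $y_1$-subspace, which $dN$ annihilates. So (c) implies (b).

Assume (b), and write $N=\gamma\circ q$. For large $|\zeta|$,
\[
\det(\zeta I-df(x))=\det(\zeta I-A)\Big(1-\sum_{k\ge0}\zeta^{-k-1}\,dq(x)A^k\gamma'(q(x))\Big).
\]
The left-hand side equals its value at $x=0$, which is $\det(\zeta I-A)$. Hence $dq(x)A^k\gamma'(q(x))=0$ for all $x$ and $k$. By Lemma~\ref{lem:straight}, the interaction graph has no loop. The Cayley--Hamilton theorem gives~\eqref{eq:control}, and Lemma~\ref{lem:flag} gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:several}]
Every $f_S$ is entire, so by Lemma~\ref{lem:var} it has constant divergence whenever it is super-linearizable. Since $df_S(0)=A$, its interaction graph is the subgraph induced on $S$.

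Proposition~\ref{prop:main} applied to $f$ shows that (ii) implies (iii), and the reverse implication is trivial. Assume (i), and suppose that the graph has a cycle. Let $S$ be the node set of a shortest one. The subgraph induced on $S$ consists of that cycle alone, because any further edge would create a shorter cycle. This contradicts Proposition~\ref{prop:main} applied to $f_S$. So (i) implies (iii).

Under (iii), Lemmas~\ref{lem:control} and~\ref{lem:flag} give a cascade of depth $r$. If the channels are polynomial, Lemmas~\ref{lem:flag} and~\ref{lem:suff} applied to $(f_S,0)$ give (i), the case of empty $S$ being trivial.

Finally, a polynomial cascade is super-linearizable by Lemma~\ref{lem:suff}. In the coordinates $y$, write $N=\sum_{j=1}^ne_jq_j$, with one channel for each entry. Since $A$ is block upper triangular, $V_j$ lies in the span of the blocks up to and including the block of $j$. The function $q_i$ depends only on blocks after the block of $i$. So every edge leads to a strictly earlier block, and (iii) holds.
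\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wdg}]
The weighted dependency graph of $f^S$ is a weighted subgraph of that of $f$. So if all cycle products of $f$ are constant, each $f^S$ is super-linearizable by~\cite[Theorem~1]{wdg}.

Conversely, suppose that every $f^S$ is super-linearizable and that some cycle has a nonconstant product. Take a shortest such cycle, with node set $S$. Note that a product of nonzero polynomials is constant only if each factor is.

Deleting the $s\ge1$ edges of nonconstant weight cuts the cycle into paths $I_1,\dots,I_s$, listed in cyclic order. Say that $I_l$ runs from $a_l$ to $z_l$ and has $k_l\ge0$ edges, and that the deleted edge $z_{l-1}\to a_l$ has weight $\theta_l$.

Consider an edge $i\to j$ between nodes of $S$ that is not on the cycle. Together with the arc of the cycle from $j$ to $i$, it forms a shorter cycle, all of whose weights are therefore constant. So this edge has constant weight, and it is a loop or points backwards within one of the paths $I_l$.

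The span of the $e_j$, $j\in S$, is invariant under $df^S(x)$. On it, by the above,
\[
df^S(x)=M+\sum_{l=1}^s\theta_l(x)\,e_{a_l}e_{z_{l-1}}^\top ,
\]
where the constant matrix $M$ collects the edges of constant weight. A walk along these edges stays in one path and advances by at most one node at each step. Hence $e_{z_i}^\top M^je_{a_l}=0$ unless $i=l$ and $j\ge k_l$. For $i=l$ and $j=k_l$, it is the product of the weights along $I_l$.

Let $\phi_t$ be the flow of $f^S$. Let $\Lambda$ be generated by the eigenvalues of $M$ and of the matrix $A_\ell$ of a super-linearization of $f^S$. By Lemma~\ref{lem:var} and the preceding paragraph, Lemma~\ref{lem:loop} applies, for each $x$, to
\[
R_l(t)=\theta_l(\phi_t(x))\,e_{a_l}e_{z_{l-1}}^\top .
\]
Here $\mu(0)$ is the product of the weights along the cycle, evaluated at $x$. This product therefore takes its values in $\Lambda$, so it is constant, a contradiction.
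\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In item~1 we have $\cL_f\Delta=0$. So $p_1=x_3\Delta$ and $p_2=x_4\Delta$ are first integrals, and they give a super-linearization with no hidden observable.

Suppose that $f$ is a cascade in some smooth coordinates near the origin. The partial derivatives of a cascade with respect to its first nonempty block are constant. Here they are zero, because $f(0)=0$ and $df(0)=0$, and these two conditions together do not depend on the coordinates. So $f$ commutes with a coordinate vector field $Y$. In the original variables, $df\,Y=dY f$ and $v:=Y(0)\ne0$.

Since $f$ is homogeneous of degree three, the terms of degree two in this identity give $df(x)v=0$ for all $x$. The first entry reads $v_3\Delta+x_3\,d\Delta(x)v=0$. Setting $x_3=0$ gives $v_3=0$, and then $d\Delta(x)v=0$ for all $x$. As $\Delta$ is a nondegenerate quadratic form, $v=0$, a contradiction.

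In item~2, the function $h=x_1/(1+x_2^2)$ is a first integral. Thus $p=hx_2^2$ gives the linear system $\dot x_1=p$, $\dot x_2=x_2/2$, $\dot p=p$. But $\dv f=\frac12+x_2^2/(1+x_2^2)$ is not constant, so Theorem~\ref{th:smooth} excludes the form~\eqref{eq:canon}.
\end{proof}

\section{Summary and outlook}

For polynomial systems with one visible observable, and more generally with one nonlinear channel, balance is not a restriction: if any super-linearization exists, then a balanced one does, and the system has the form~\eqref{eq:canon}. For smooth super-linearizable systems with one channel, the only obstruction to this form is a nonconstant divergence. With several polynomial channels, the systems that are cascades in linear coordinates are exactly the super-linearizable systems whose drift, for some decomposition into such channels, remains super-linearizable when any set of channels is switched off.

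We have not classified all super-linearizable systems with two or more visible observables. By Proposition~\ref{prop:main} and Theorem~\ref{th:several}, a polynomial system of this kind that is not a cascade must have two cycles sharing a node, whatever decomposition into polynomial channels is chosen. The first example of Proposition~\ref{prop:sharp} shows that the effects of such cycles can cancel. Describing these cancellations for two channels is the natural next problem.

\end{document}
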